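\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\DataX}{\mathbb{X}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vc}{\mathrm{VC}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indic}[1]{\mathbb{I}\left[#1\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\title{Thin Trees Characterize Optimistically Universal\\ Online Learnability on Countable Spaces}
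\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a combinatorial characterization of the binary concept classes on a countable instance space that are optimistically universally online learnable, meaning that one rule learns under every data process under which some rule can learn. \citet{HW24} reduced this property to the existence of a countable set of experts that serves all learnable processes. We show that it holds if and only if the class has no \emph{infinite thin tree}. Each node of this tree is a finite forest of Littlestone trees whose branches are grouped into bundles of small VC dimension, and the definition mentions no process, rule or expert. Thin trees obstruct optimistic universality on every instance space. On uncountable spaces, however, we prove that no structure made of countably many instances can characterize it. We also show, on every instance space, that an optimistically universal rule can be converted into one that attains the best mistake rate under every process up to a logarithmic factor, and that this factor is necessary. Finally, the characterization carries over to the agnostic case.
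\end{abstract}

\section{Introduction}

A learnability question is usually considered settled once it has been tied to a combinatorial structure in the concept class. The VC dimension plays this role for learning from i.i.d.\ samples \citep{VC71}, the Littlestone dimension for adversarial online learning \citep{L88}, and infinite Littlestone and VCL trees for universal learning rates \citep{BHMvY21}. This paper identifies the structure behind optimistically universal online learning. Here the instances come from an arbitrary stochastic process $\DataX=(X_t)_{t\in\nats}$, the labels come from a target function consistent with a class $\cH$, and the learner predicts each label before seeing it. The process is \emph{learnable} if some rule, possibly designed for that process, almost surely makes $o(n)$ mistakes in $n$ rounds for every target. A rule is \emph{optimistically universal} if it does so under every learnable process \citep{H21}. Such a rule exists exactly when advance knowledge of the process is never needed for learning.

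\citet{B22} proved that the class of all measurable functions has an optimistically universal rule, and \citet{HW24} asked which other classes have one. They proved that all processes are learnable exactly when $\cH$ has no infinite VCL tree, and that such a class has an optimistically universal rule exactly when it has no infinite Littlestone tree. The remaining classes are those for which learnability really restricts the process. For them, \citeauthor{HW24} showed that the rule exists if and only if one countable set of experts approximates every target under every learnable process. This condition quantifies over all learnable processes, and finding the experts amounts to finding the rule. It does not say which feature of $\cH$ is responsible. The feature cannot be a measure of size: the rule exists for the smallest classes and for the largest one, but not for thresholds.

We address three questions.
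\begin{itemize}
\item Which combinatorial structure in $\cH$ prevents an optimistically universal rule?
\item Can a structure of this kind give the answer on all instance spaces?
\item When such a rule exists, how much slower must it be than a rule designed for the process?
\end{itemize}

Our main theorem answers the first question for every class on a countable instance space. The basic obstruction is a deep Littlestone tree such that $\cH$ has small VC dimension on each branch. A learner that knows the instances of the branch in advance makes few mistakes, while a learner that does not makes many. Single branches are not enough, because a random process can be learnable even though all its sample paths are shattered. We therefore group the branches of a whole forest into \emph{bundles}, and allow each concept to be exceptional on a small fraction of each bundle. Stacking such forests gives an \emph{infinite thin tree}, and we prove that this is the only obstruction. For example, on pairs of integers, clusterings are optimistically universally learnable and rankings are not.

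The answer to the second question is no. We exhibit a class on the Cantor space that has no optimistically universal rule, although each of its countable restrictions has one. Thus we do not characterize the property on uncountable spaces. There, thin trees account for every failure that is visible on countably many instances, and other failures exist. For the third question we show, on every instance space, that the loss is at most a logarithmic factor.

Section~\ref{sec:prelim} states the results and Section~\ref{sec:examples} gives examples. Sections~\ref{sec:main}, \ref{sec:uncountable} and~\ref{sec:rates} treat the three questions in order, and Section~\ref{sec:agnostic} treats the agnostic case.

\subsection{More Related Work}

Learning under the sole assumption that learning is possible was introduced by \citet{H21}. For the class of all measurable functions, the online problem was developed by \citet{BCH22} and \citet{BC22} and settled by \citet{B22}. The closest work to ours is \citet{HW24}, whose model we use. \citet{HW26} extend the case in which all processes are learnable to infinite label spaces. To our knowledge, no combinatorial criterion was known for classes with an infinite VCL tree, even on a countable space.

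Other work measures the value of knowing the instances or their law. \citet{BKM97} reveal the instance sequence in advance, and \citet{VSGR26} learn VC classes given a simulator of the process. \citet{BSR26} study adversaries constrained to a family of distributions, including rules that adapt to the family. \citet{DP26} study instance-optimal learning from i.i.d.\ data.

Our proofs use several known ideas. Ranking the positions of a game by ordinals in order to build a learner comes from \citet{BHMvY21}. Predicting so that every mistake makes progress in a tree goes back to \citet{L88}, and we aggregate experts by weighted majority \citep{LW94}. The link between codes and prediction is classical \citep[Chapter~9]{CL06}. The step that turns an asymptotic guarantee into a finite bundle applies Mazur's theorem, in the spirit of the combinatorial lemma of \citet{P63}.

\section{Preliminaries and Main Results}
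\label{sec:prelim}

This section defines the model and the combinatorial structure, and then lists the results. Longer proofs are sketched in the main text and given in full in Appendix~\ref{app}. Logarithms are in base $2$.

\paragraph{Model Setting} The instance space $\cX$ is a nonempty separable metrizable space with its Borel $\sigma$-algebra. The class $\cH$ is a nonempty set of measurable functions $\cX\to\{0,1\}$. A \emph{sample} is a function $s$ from a finite set $\dom s\subseteq\cX$ to $\{0,1\}$, viewed as a set of pairs. Let $\cH_s=\{h\in\cH:h\supseteq s\}$. The sample is \emph{realizable} if $\cH_s\neq\emptyset$. A \emph{rule} $A$ is a sequence of measurable maps that predict $Y_t$ from $(X_{<t},Y_{<t},X_t)$. We write $M_A(n;f)$ for its number of mistakes in the first $n$ rounds when $Y_t=f(X_t)$.

\begin{definition}[\citealp{HW24}]
A measurable $f:\cX\to\{0,1\}$ is a \emph{target} for a process $\DataX$ if, almost surely, $\{(X_t,f(X_t)):t\le n\}$ is realizable for every $n$. A rule $A$ is \emph{universally consistent} under $\DataX$ if $M_A(n;f)=o(n)$ almost surely for every target $f$. The process is \emph{learnable} if such a rule exists. A rule is \emph{optimistically universal} if it is universally consistent under every learnable process. If there is such a rule, $\cH$ is \emph{optimistically universally online learnable}.
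\end{definition}

\paragraph{Thin Trees} For a labeled sequence $b=((x_1,y_1),\dots,(x_d,y_d))$, write $|b|=d$, $g(b)=(g(x_1),\dots,g(x_d))$ and $\cH(b)=\{h(b):h\in\cH\}$. In unions and inclusions, $b$ stands for its set of pairs. A \emph{query tree} of finite depth $d$ is a complete binary tree with an instance at each internal node and labels $0,1$ on the two edges leaving it. Its $2^d$ \emph{branches} are labeled sequences of length $d$. It is a \emph{Littlestone tree} for $\cH_s$ if $s\cup b$ is a realizable sample for every branch $b$.

A target only has to be realizable on instances that can occur together. To allow for this, given a sample $p$, let
\[
\cH[p]=\bigl\{g\in\{0,1\}^{\cX}: g|_S\text{ is realizable whenever }S\subseteq\dom p\text{ and }p|_S\text{ is realizable}\bigr\}.
\]
This set contains $\cH$ and shrinks as $p$ grows. If $p$ is realizable, then $\cH[p]$ and $\cH$ have the same restrictions to $\dom p$, and one may read $\cH$ for $\cH[p]$ below.

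\begin{definition}[Thin bundle]
\label{def:bundle}
A \emph{bundle} is a nonempty finite multiset $\cB$ of labeled sequences. It is \emph{$\eps$-thin for} a sample $p$ if $b\subseteq p$ for all $b\in\cB$, and each member $b$ can be assigned a set $L_b\subseteq\{0,1\}^{|b|}$ with $\vc(L_b)\le\eps|b|$ so that
\[
\bigl|\{b\in\cB:g(b)\notin L_b\}\bigr|\le\eps|\cB|\qquad\text{for every }g\in\cH[p].
\]
Members are counted with multiplicity, copies may be assigned different sets, and $\vc(\emptyset)=0$.
\end{definition}

When $\eps<1$, a single branch $b$ of a realizable sample is $\eps$-thin exactly when $\vc(\cH(b))\le\eps|b|$.

\begin{definition}[Thin tree]
\label{def:tree}
A \emph{position} is a triple $v=(k,p,(s_1,\dots,s_r))$, where $k,r\ge1$, $p$ is a sample, and the $s_i$ are realizable subsets of $p$. A \emph{split} of $v$ consists of
\begin{itemize}
\item a nonempty finite multiset (a \emph{forest}) of Littlestone trees for $\cH_{s_1}$, each of depth at least $k$;
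\item a partition of the multiset of all their branches into bundles $\cB_1,\dots,\cB_m$;
\item samples $p_1,\dots,p_m\supseteq p$ such that $\cB_j$ is $2^{-k}$-thin for $p_j$.
\end{itemize}
The \emph{children} of the split are the positions
\begin{equation}
\label{eq:child}
\bigl(k+1,\ p_j,\ (s_2,\dots,s_r,(s_1\cup b)_{b\in\cB_j})\bigr),\qquad j=1,\dots,m,
\end{equation}
where each bundle is listed in an order chosen as part of the split. An \textbf{infinite thin tree} for $\cH$ is a rooted tree of positions with root $(1,\emptyset,(\emptyset))$, in which the children of every node are the children of one of its splits.
\end{definition}

In a position, $p$ is the part of the target fixed so far, and $s_1,\dots,s_r$ are the histories that the learner may have seen. The histories are extended in turn. Every split is a finite object, and its validity depends only on the restriction of $\cH$ to a finite set.

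\paragraph{Main Results} The characterization is the following.

\begin{theorem}
\label{thm:main}
Let $\cX$ be countable. Then $\cH$ is optimistically universally online learnable if and only if it has no infinite thin tree.
\end{theorem}

The next theorem describes what remains true on other spaces.

\begin{theorem}
\label{thm:uncountable}
(a) On any $\cX$, the class $\cH$ has an infinite thin tree if and only if its restriction to some countable subset is not optimistically universally online learnable. In that case neither is $\cH$.

(b) There is a class on the Cantor space that is not optimistically universally online learnable, although its restriction to every countable subset is.
\end{theorem}

Optimistic universality concerns only sublinear mistakes, but it implies near-optimality at every rate. Implied constants may depend on the target and the sample path.

\begin{theorem}
\label{thm:rates}
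Let $\cX$ be arbitrary and let $\cH$ be optimistically universally online learnable. There is an optimistically universal rule $A^*$ with the following property, for every process and every sequence $1\le r(n)\le n$. If some rule $B$ has $M_B(n;g)=O(r(n))$ almost surely for every target $g$, then for every target $f$,
\[
M_{A^*}(n;f)=O\Bigl(r(n)\log\frac{2n}{r(n)}\Bigr)\quad\text{almost surely}.
\]
There is a class for which the logarithmic factor is necessary at $r(n)=\sqrt n$.
\end{theorem}

\paragraph{Two Tools} First, given countably many rules $e$ and weights $w_e>0$ with sum at most $1$, the weighted majority rule $A^*$ of \citet{LW94} satisfies, on every data sequence and for all $e$ and $n$,
\begin{equation}
\label{eq:wm}
M_{A^*}(n)\le 3\bigl(M_e(n)+\log(1/w_e)\bigr).
\end{equation}
Second, a \emph{code} for $\DataX$ is a sequence of random functions $\ell_n:\{0,1\}^n\to[0,\infty]$ with $\sum_y2^{-\ell_n(y)}\le1$. It may depend on the whole sample path and on auxiliary randomness, but not on the target. Write $\ell_n(g)=\ell_n(g(X_1),\dots,g(X_n))$. The code is \emph{sublinear} if $\ell_n(g)=o(n)$ almost surely for every target $g$. The following lemma is proved in Appendix~\ref{app:codes}.

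\begin{lemma}
\label{lem:codes}
(a) Every rule $B$, even a randomized one, gives a code with $\ell_n(g)=\log\binom nM+2\log(M+2)$, where $M=M_B(n;g)$.

(b) A process is learnable if and only if it has a sublinear code.

(c) Let $\cX$ be countable, let $\DataX$ be learnable, and let $g$ be a random target independent of $\DataX$. Let $N_n\ge0$ be functions of $\DataX$ such that, given $\DataX$, each value of $(g(X_1),\dots,g(X_n))$ has probability at most $2^{-N_n}$. Then $N_n=o(n)$ almost surely.
\end{lemma}

\section{Examples}
\label{sec:examples}

In many examples each bundle is a single branch, and the following criterion is enough.

\begin{lemma}
\label{lem:simple}
Let $\cS$ be a nonempty set of realizable samples. Suppose that for all $s\in\cS$ and $\eps>0$ there is a Littlestone tree for $\cH_s$, of some depth $d\ge1$, whose branches $b$ all satisfy $s\cup b\in\cS$ and $\vc(\cH(b))\le\eps d$. Then $\cH$ has an infinite thin tree.
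\end{lemma}
\begin{proof}
Fix $s^0\in\cS$. At a position $(k,s,(s))$ with $s^0\cup s\in\cS$, take the tree for $s^0\cup s$ and $\eps=2^{-k}$. Its depth is at least $2^k$, because $\vc(\cH(b))\ge1$. Make each branch $b$ a bundle, with sample $s\cup b$. This is a split whose children have the same form.
\end{proof}

For thresholds on $\mathbb Q$, binary search verifies the criterion. For positive examples we use the \emph{closure rule}, which predicts $1$ exactly when all concepts consistent with the history do. On realizable data it errs only on positive instances, and at most once on each.

\begin{example}[Downward closed classes]
\label{ex:down}
Let $\cX$ be countable, and suppose that $g\le h\in\cH$ implies $g\in\cH$. Then the closure rule is optimistically universal. Indeed, let $\DataX$ be learnable and let $f$ be a target. The rule makes at most $N_n$ mistakes, where $N_n$ counts the distinct positive instances in the first $n$ rounds. Multiplying the values of $f$ by independent fair bits gives a random target, so $N_n=o(n)$ by Lemma~\ref{lem:codes}(c).
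\end{example}

\begin{example}[Clusterings and rankings]
Let $\cX=\{(i,j)\in\nats^2:i<j\}$. A \emph{clustering} labels $(i,j)$ by $\indic{i\sim j}$ for an equivalence relation $\sim$. A \emph{ranking} labels it by $\indic{i\prec j}$ for a linear order $\prec$. Both classes shatter $\{(1,j):j>1\}$, so both have infinite VCL trees.

For clusterings, the pairs on which the closure rule errs contain no cycle. Their number is thus at most the size $N_n$ of a spanning forest of the observed pairs. Lemma~\ref{lem:codes}(c), applied to a uniformly random partition into two parts, gives $N_n=o(n)$ under every learnable process. So this rule is optimistically universal.

Rankings have an infinite thin tree. Given a realizable sample and $m=2^k$, take $m-1$ new items as ordered pivots, and locate $m$ further new items among them by binary search. This is a Littlestone tree of depth $d=mk$. A branch compares fewer than $2m$ items, and a ranking orients its comparison graph acyclically. An acyclic orientation is determined by its out-degrees, so there are at most $\prod_i(\deg i+1)\le(k+1)^{2m}$ of them. Hence $\vc(\cH(b))/d\le2\log(k+1)/k\to0$, and Lemma~\ref{lem:simple} applies.
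\end{example}

The next example shows that Theorem~\ref{thm:main} would be false if bundles had to be single branches. The \emph{product} of classes $\cH_k$ on disjoint sets $\cX_k$ consists of all functions whose restriction to each $\cX_k$ lies in $\cH_k$.

\begin{example}[Bundles are necessary]
For $k\ge1$ and $d=2^k$, let $\Gamma_k=[d]^{\{0,1\}^d}$ be the grid of side $d$ with one axis for each $y\in\{0,1\}^d$. Let $\cX_k=\Gamma_k\times[d]$. The class $\cH_k$ has one concept $h_\lambda$ for each axis-parallel line $\lambda$. If $\lambda$ has direction $y$, then $h_\lambda(z,i)=y_i$ for $z\in\lambda$, and $h_\lambda(z,i)=0$ otherwise. Let $\cH$ be the product.

Positive instances in two different cells $z$ identify the line. So the mistakes of the closure rule in $\cX_k$ all lie in the cell of the first one, with at most one exception. Each cell is shattered, and VC dimensions add over a product. Every Littlestone tree has a branch $b$ on which the rule errs throughout, and this branch has $\vc(\cH(b))\ge|b|/2$.

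Nevertheless $\cH$ has an infinite thin tree. At level $k$, take for each cell $z$ the tree that queries $(z,1),\dots,(z,d)$. Its branches correspond to the pairs $(z,y)$. For a line $\lambda$ of direction $y$, form the bundle $\{(z,y):z\in\lambda\}$, extend the current sample by $h_\lambda$ on $\cX_k$, and set $L_b=\{0^d,y\}$. These bundles partition the branches. Every other line meets $\lambda$ in at most one of its $d$ cells, so each bundle is $2^{-k}$-thin.
\end{example}

Thin trees also classify monotone classifiers. For $V\subseteq\cH$, let $\DIS(V)$ be the set of instances on which two members of $V$ disagree. On a partially ordered space, call $V$ \emph{flat} if the chains in $\DIS(V)$ have bounded length. The proof of the following is in Appendix~\ref{app:monotone}.

\begin{proposition}
\label{prop:monotone}
The class of all monotone functions from a countable partially ordered set to $\{0,1\}$ is optimistically universally online learnable if and only if it is a countable union of flat subclasses.
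\end{proposition}

\section{Sufficient and Necessary Condition on Countable Spaces}
\label{sec:main}

This section proves Theorem~\ref{thm:main}. We first build a rule from the absence of an infinite thin tree, and then show that such a tree defeats every rule.

\subsection{An Optimistically Universal Online Learning Rule}

Assume that $\cX$ is countable. The first lemma converts the absence of a forest into a set that a learner can aim for.

\begin{lemma}
\label{lem:duality}
Let $k\ge1$ and let $\cF$ be a family of bundles. At least one of the following holds.
\begin{enumerate}
\item[(i)] There is a nonempty finite multiset of query trees of depth at least $k$ whose branches can be partitioned into bundles from $\cF$, with repetitions allowed.
\item[(ii)] There is a set $Z$ of labeled sequences that contains a branch of every query tree of depth at least $k$, and omits a member of every bundle in $\cF$.
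\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that (ii) fails. Each requirement on $Z$ involves finitely many sequences. By compactness, the requirements of finitely many trees $T_i$ and bundles $\cB_j$ are already unsatisfiable. Let $\tau_i$ and $\beta_j$ be their multiplicity vectors, indexed by the finitely many sequences involved. The system
\[
\langle\varphi,\tau_i\rangle\ge1\ \text{ for all }i,\qquad\langle\varphi,\beta_j\rangle\le0\ \text{ for all }j
\]
has no solution, since otherwise $Z=\{b:\varphi_b>0\}$ would meet these requirements. By Farkas' lemma over $\mathbb Q$, there are rationals $\lambda_i,\rho_j\ge0$ with $\sum_i\lambda_i>0$ and $\sum_i\lambda_i\tau_i=\sum_j\rho_j\beta_j$. Clearing denominators gives (i).
\end{proof}

The second lemma extracts a finite thin bundle from a guarantee that holds for each target separately, with no uniform rate.

\begin{lemma}
\label{lem:convex}
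Let $f$ be a target for $\DataX$, let $p\subseteq f$ be a sample, let $\eps>0$, and let $E$ be an event of positive probability. On $E$, let $b_1,b_2,\dots$ be random finite sequences labeled by $f$, and let $L_i\subseteq\{0,1\}^{|b_i|}$ be random sets with $\vc(L_i)\le\eps|b_i|$. Suppose that for every target $g$, almost surely on $E$, we have $g(b_i)\in L_i$ for all large $i$. Then there are a sample $p'$ with $p\subseteq p'\subseteq f$ and a bundle that is $\eps$-thin for $p'$, each of whose members equals some $b_i$ with positive probability on $E$.
\end{lemma}
\begin{proof}
Let $G=\bigcap_D\cH[f|_D]$, where $D$ ranges over finite subsets of $\cX$. This is a nonempty compact subset of $\{0,1\}^\cX$. Every $g\in G$ is a target, because it is realizable on every finite set on which $f$ is.

Let $P$ be the countable set of pairs $(b,L)$ that equal some $(b_i,L_i)$ with positive probability on $E$. Each function $\psi_{b,L}(g)=\indic{g(b)\notin L}$ is continuous. Let $C$ be the closed convex hull of $\{\psi_{b,L}:(b,L)\in P\}$ in the space of continuous functions on $G$ with the supremum norm. The function $\varphi_i(g)=\Pr[g(b_i)\notin L_i\mid E]$ is a countable convex combination of these functions, so it lies in $C$. By assumption $\varphi_i\to0$ pointwise on $G$. By the Riesz representation theorem and dominated convergence, $\varphi_i\to0$ weakly. A closed convex set is weakly closed (Mazur's theorem), so $0\in C$.

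Hence some finite convex combination $\psi$ of these functions, with rational coefficients, satisfies $\psi<\eps$ on $G$. Clearing denominators writes $\psi$ as the average over a finite multiset of pairs in $P$. This gives the bundle and its sets $L_b$. The set $\{g\in\{0,1\}^\cX:\psi(g)\ge\eps\}$ is compact and misses $G$. The sets $\cH[f|_D]$ are closed and decrease with $D$, so it misses one of them. Enlarge $D$ to contain $\dom p$ and the instances of the bundle, and take $p'=f|_D$.
\end{proof}

Our rule aggregates experts of the following kind. A \emph{phase of length $d$} starts with an empty record $b$. It predicts as a function of $b$ and $X_t$, appends $(X_t,Y_t)$ to $b$ after each mistake, and is completed when $|b|=d$. A \emph{phased expert} predicts $0$ for a fixed number $t_0$ of rounds and then runs consecutive phases of lengths $d_0,2d_0,4d_0,\dots$. Its predictions may also depend on the first $t_0$ examples. The next lemma holds on every instance space.

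\begin{lemma}
\label{lem:phases}
Let $A^*$ be the weighted majority rule over countably many phased experts. Each expert $e$ has a constant $c_e$ with the following property. Whenever $M_{A^*}(n)\ge c_e$, the expert has completed a phase by round $n$, and the last such phase has length at least $M_{A^*}(n)/13$.
\end{lemma}
\begin{proof}
Let $d$ be the length of the last completed phase, or $0$ if there is none. Then $M_e(n)\le t_0+d_0+4d$. By \eqref{eq:wm}, $M_{A^*}(n)\le12d+c$, where $c=3(t_0+d_0+\log(1/w_e))$. Take $c_e=13c$.
\end{proof}

\begin{lemma}
\label{lem:sufficient}
If $\cX$ is countable and $\cH$ has no infinite thin tree, then $\cH$ has an optimistically universal rule.
\end{lemma}
\begin{proof}
\emph{Ranks.} There are countably many positions. Let $W_0$ be the set of all of them. Let $W_{\alpha+1}$ consist of the positions in $W_\alpha$ that have a split with all children in $W_\alpha$, and take intersections at limit ordinals. The sequence stabilizes at a set $W_\infty$. Every position in $W_\infty$ has a split with all children in $W_\infty$, so the root $(1,\emptyset,(\emptyset))$ is not in $W_\infty$. A position in $W_\alpha\setminus W_{\alpha+1}$ has \emph{rank} $\alpha$, and a position in $W_\infty$ has rank $\infty$.

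\emph{The rule.} Let $v=(k,p,(s_1,\dots,s_r))$ have rank $\alpha\neq\infty$. Let $\cF_v$ be the family of bundles $\cB$ with the following two properties:
\begin{itemize}
\item $s_1\cup b$ is a realizable sample for every $b\in\cB$;
\item $\cB$ is $2^{-k}$-thin for some sample $p'\supseteq p$, and the position \eqref{eq:child} formed from $p'$ and some ordering of $\cB$ lies in $W_\alpha$.
\end{itemize}
Alternative (i) of Lemma~\ref{lem:duality} for $\cF_v$ would give a split of $v$ with all children in $W_\alpha$, which is impossible. So there is a set $Z_v$ as in (ii).

Fix $d\ge k$. Call a sequence $b$ with $|b|\le d$ \emph{safe} if every query tree of depth $d-|b|$ has a branch $b'$ such that the concatenation $bb'$ is in $Z_v$. The empty sequence is safe. If $b$ is safe and $|b|<d$, then for every $x$ one of $b(x,0)$ and $b(x,1)$ is safe. Otherwise the two offending trees, joined under the root $x$, would show that $b$ is not safe. Algorithm~\ref{alg:expert} therefore keeps its record safe, and \emph{the record of each completed phase belongs to $Z_v$}. Let $A^*$ be the weighted majority rule over the experts $e_v$ with $v\notin W_\infty$.

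\begin{algorithm}[t]
\caption{Expert $e_v$ for a position $v$ of level $k$}
\label{alg:expert}
\For{$d=k,2k,4k,\dots$}{
$b\gets$ the empty sequence\;
\While{$|b|<d$}{
Receive the next instance $X_t$\;
Let $y$ be the least label such that $b(X_t,y)$ is safe for $Z_v$ and $d$\;
Predict $1-y$ and receive $Y_t$\;
\lIf{$Y_t=y$}{append $(X_t,Y_t)$ to $b$}
}}
\end{algorithm}

\emph{Consistency.} Let $\DataX$ be learnable, with a sublinear code $\ell$. Suppose that $A^*$ fails for a target $f$. Then there are $\gamma>0$ and an event $E$ of positive probability on which $M_{A^*}(n;f)\ge\gamma n$ infinitely often. For a sample $s$, let $E_s$ be the part of $E$ on which every instance of $s$ occurs in $\DataX$. Call a position \emph{live} if its sample is contained in $f$ and $\Pr[E_s]>0$ for every $s$ in its list. The root is live. Choose a live position $v=(k,p,(s_1,\dots,s_r))$ of least rank $\alpha$. Then $\alpha\ne\infty$.

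On $E_{s_1}$, let $n_1<n_2<\cdots$ be the rounds $n$ with $M_{A^*}(n;f)\ge\max\{\gamma n,c_{e_v}\}$. Let $b_i$ be the record of the last phase that $e_v$ completes by round $n_i$. Then $b_i\in Z_v$, and $|b_i|\ge\gamma n_i/13$ by Lemma~\ref{lem:phases}. Let $L_i$ be the projection of
\[
\bigl\{z\in\{0,1\}^{n_i}:\ell_{n_i}(z)\le2^{-k}|b_i|\bigr\}
\]
onto the rounds recorded in $b_i$. A code gives length at most $a$ to at most $2^a$ words, so $\vc(L_i)\le2^{-k}|b_i|$. Since the code is sublinear, each target $g$ satisfies $g(b_i)\in L_i$ for all large $i$, almost surely on $E_{s_1}$.

Apply Lemma~\ref{lem:convex} on $E_{s_1}$. It gives a sample $p'$ with $p\subseteq p'\subseteq f$ and a bundle $\cB$ that is $2^{-k}$-thin for $p'$. Every $b\in\cB$ lies in $Z_v$ and has $\Pr[E_{s_1\cup b}]>0$. Since $f$ is a target, $s_1\cup b$ is realizable. The position \eqref{eq:child} formed from $p'$ and $\cB$ is therefore live. By the choice of $v$ its rank is at least $\alpha$, so it lies in $W_\alpha$. Thus $\cB\in\cF_v$, although $Z_v$ omits no member of $\cB$. This is a contradiction.
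\end{proof}

\subsection{Concept Classes with an Infinite Thin Tree}

Necessity holds on every instance space. Together with Lemma~\ref{lem:sufficient}, the next lemma proves Theorem~\ref{thm:main}.

\begin{lemma}
\label{lem:necessary}
Suppose that $\cH$ has an infinite thin tree. For every rule $A$, even a randomized one, there are a learnable process and a target $f$ such that $\limsup_nM_A(n;f)/n\ge1/8$ with probability at least $1/2$.
\end{lemma}
\begin{proof}[Proof sketch]
A path through the tree selects a bundle at each level and determines a target. Its process presents random members of these bundles. By thinness and the Borel--Cantelli lemma, the labels of every target eventually lie in the sets $L_b$, so the process is learnable. If the path is also random, each presented sequence is a uniform branch of a Littlestone tree, and its labels are fair bits. See Appendix~\ref{app:necessary}.
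\end{proof}

\section{Uncountable Instance Spaces}
\label{sec:uncountable}

An infinite thin tree is finitely branching, so it involves countably many instances. Its validity depends only on the restriction of $\cH$ to those instances. Theorem~\ref{thm:uncountable}(a) therefore follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:necessary}.

Infinite Littlestone, VCL and thin trees share a feature: a class has one if and only if some countable restriction has one. By Theorem~\ref{thm:uncountable}(b), no obstruction with this feature characterizes optimistic universality on all spaces.

\begin{proof}[Proof sketch of Theorem~\ref{thm:uncountable}(b)]
The class consists of the indicators of finite cliques of a closed graph, so Example~\ref{ex:down} covers its countable restrictions. The positive instances are drawn i.i.d.\ from a hidden uncountable clique. Each negative instance is a decoy drawn from the posterior law of the next positive instance, which makes the labels unpredictable. The graph ensures that no two decoys are adjacent, so a rule that knows the clique can ignore them. See Appendix~\ref{app:uncountable}.
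\end{proof}

\section{From Consistency to Rates}
\label{sec:rates}

In this section $\cX$ is arbitrary. Theorem~\ref{thm:rates} comes from a comparison with codes, in which only a constant factor is lost.

\begin{lemma}
\label{lem:rates}
Let $\cH$ be optimistically universally online learnable. There is a rule $A^*$ with the following property, for every process, every code $\ell$ for it, and every sequence $R(n)\ge1$. If $\ell_n(g)=O(R(n))$ almost surely for every target $g$, then $M_{A^*}(n;f)=O(R(n))$ almost surely for every target $f$. If $R(n)\to\infty$, the same holds with $o$ in place of $O$.
\end{lemma}
\begin{proof}[Proof sketch]
Phased experts run an optimistically universal rule $A$ on their own mistakes. If their weighted majority made far more mistakes than the code length, their records could be joined into a new process. That process would have a sublinear code, while $A$ would err on half of its rounds infinitely often. See Appendix~\ref{app:rates}.
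\end{proof}

Taking $R(n)=n$ shows that $A^*$ is optimistically universal. If a rule makes $O(r(n))$ mistakes, then Lemma~\ref{lem:codes}(a) and the bound $\binom nM\le(en/M)^M$ give a code of length $O(r(n)\log(2n/r(n)))$. This proves the upper bound in Theorem~\ref{thm:rates}. Appendix~\ref{app:tight} gives the matching example.

\section{Agnostic Case}
\label{sec:agnostic}

In the agnostic case, a randomized rule with predictions $\hat Y_t$ is universally consistent under $\DataX$ if, for every label process and every target $f$,
\[
\limsup_{n\to\infty}\frac1n\sum_{t\le n}\Bigl(\indic{\hat Y_t\ne Y_t}-\indic{f(X_t)\ne Y_t}\Bigr)\le0\quad\text{almost surely}.
\]
We use the reduction in the proof of Theorem~24 of \citet{HW24}, which builds on \citet{BPS09}. It turns any rule $A$ into a randomized rule $A'$, depending only on $A$, that is universally consistent in the agnostic case under every process under which $A$ is universally consistent in the realizable case.

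\begin{theorem}
Let $\cX$ be countable. Then $\cH$ is optimistically universally online learnable in the agnostic case if and only if it has no infinite thin tree.
\end{theorem}
\begin{proof}
An agnostic guarantee includes the case $Y_t=f(X_t)$, and Lemma~\ref{lem:codes}(a,b) removes the randomization in that case. Together with the reduction, this shows that the two settings have the same learnable processes. If there is no infinite thin tree, apply the reduction to the rule of Lemma~\ref{lem:sufficient}. If there is one, apply Lemma~\ref{lem:necessary}.
\end{proof}

\appendix
\section{Omitted Proofs}
\label{app}

\subsection{Proof of Lemma~\ref{lem:codes}}
\label{app:codes}

(a) Fix the instances and the random seed of $B$. A label sequence is determined by the set of rounds on which $B$ errs. So exactly $\binom nM$ sequences cause $M$ mistakes, and $\sum_y2^{-\ell_n(y)}\le\sum_{M\ge0}(M+2)^{-2}\le1$.

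(b) If $B$ is universally consistent, the code in (a) is sublinear. Conversely, let $\ell$ be a sublinear code. Extend the probability space as follows. Draw $N$ independently, with $\Pr[N=n]=1/(n(n+1))$. Given $N$ and the original outcome $\omega$, draw a binary sequence $\tilde Y$ whose first $N$ bits equal each $y$ with probability at least $2^{-\ell_N(y)}$. Then
\begin{equation}
\label{eq:reference}
\Pr[\tilde Y_{\le n}=y\mid\omega]\ge\frac{2^{-\ell_n(y)}}{n(n+1)}.
\end{equation}
Choose measurable functions $\beta_t$ with $\beta_t(X_{\le t},\tilde Y_{<t})=\Pr[\tilde Y_t=1\mid X_{\le t},\tilde Y_{<t}]$ almost surely. Let $B$ predict $\indic{\beta_t(X_{\le t},Y_{<t})\ge1/2}$.

Fix a target $g$ and put $Q_n=2^{M_B(n;g)}\,\mathbb I[\tilde Y_t=g(X_t)\text{ for all }t\le n]$, with $Q_0=1$. If $Q_{t-1}>0$ and $B$ errs on $g$ in round $t$, then $\tilde Y_t=g(X_t)$ has conditional probability at most $1/2$. Hence $\E[Q_t\mid X_{\le t},\tilde Y_{<t}]\le Q_{t-1}$, and $\E Q_n\le1$. Conditioning on $\omega$ and using \eqref{eq:reference} gives
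\[
\E\bigl[2^{M_B(n;g)-\ell_n(g)}\bigr]\le n(n+1).
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely $M_B(n;g)\le\ell_n(g)+4\log(n+1)$ for all large $n$. So $B$ is universally consistent.

(c) Take the code from (a) for a universally consistent rule. It is a function of $\DataX$, and $\ell_n(g)=o(n)$ almost surely by Fubini's theorem. Moreover $\E[2^{N_n-\ell_n(g)}\mid\DataX]\le\sum_y2^{-\ell_n(y)}\le1$. As above, almost surely $N_n\le\ell_n(g)+2\log(n+1)$ for all large $n$. \qed

\subsection{Proof of Lemma~\ref{lem:necessary}}
\label{app:necessary}

Fix an infinite thin tree, together with sets $L_b$ for all its bundles. Let $\theta=(v_1,v_2,\dots)$ be an infinite path from the root. Let $p_k$ be the sample of $v_k$, and let $\cB_k$ be the bundle that leads from $v_k$ to $v_{k+1}$. Thus $\cB_k$ is $2^{-k}$-thin for $p_{k+1}$. Let $f_\theta$ extend $\bigcup_kp_k$ by $0$. It has countable support, so it is measurable.

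\paragraph{The process $\DataX^\theta$.} A fair coin selects one of two modes.

In the \emph{first mode}, choose a nonempty finite set $S\subseteq\bigcup_k\dom p_k$ on which $f_\theta$ is realizable, giving each such set positive probability. List $S$, and then repeat $X_1$ forever.

In the \emph{second mode}, place a token on the only entry of the root's list. Level $k$ is \emph{active} if the token is on the first entry $s_1$ of the list of $v_k$. In that case, draw a uniformly random member $b_k$ of $\cB_k$ and move the token to the corresponding entry $s_1\cup b_k$ of the list of $v_{k+1}$. Otherwise the token stays on its entry, which advances by one place. Hence infinitely many levels are active.

In this mode the process begins with the instances of $b_1$. An active level $k\ge2$ is \emph{shown} if at most $|b_k|$ instances have been output so far. For a shown level, pad the output to length $|b_k|$ by repeating $X_1$, and output the instances of $b_k$ in rounds $|b_k|+1,\dots,2|b_k|$. Other levels produce no output. Since $|b_k|\ge k$, infinitely many levels are shown. The lengths $|b_k|$ at least double from one shown level to the next.

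The function $f_\theta$ is a target. This is clear in the first mode. In the second mode, the examples output so far are contained in the token's entry, which is realizable.

\paragraph{The process is learnable.} We construct a sublinear code. In the first mode, assign length $|S|$ to each label sequence induced by a function on $S$, and length $\infty$ to all others.

In the second mode, for $m\ge1$, let $\Lambda_{n,m}$ be the set of $y\in\{0,1\}^n$ with the following properties:
\begin{itemize}
\item $y_t=y_1$ in every padding round $t\le n$;
\item for each shown level $k$ with $m\le|b_k|<n$, the part of $y$ in the rounds of $b_k$ is a prefix of a member of $L_{b_k}$.
\end{itemize}
Set $\ell_n(y)=\min\{m+\log|\Lambda_{n,m}|:y\in\Lambda_{n,m}\}$, with $\min\emptyset=\infty$. This is a code because $\sum_m2^{-m}=1$. Let $\eta$ be the binary entropy function. The Sauer--Shelah lemma gives $|L_{b_k}|\le2^{\eta(2^{-k})|b_k|}$, so
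\[
\log|\Lambda_{n,m}|\le|b_1|+2m+\sum_{k\text{ shown},\ |b_k|<n}\eta(2^{-k})\,|b_k|.
\]
The lengths in the sum add up to at most $2n$, and $\eta(2^{-k})\to0$. Thus the right side is $o(n)$ for each fixed $m$.

Let $g$ be any target for $\DataX^\theta$. Because of the first mode, $g\in\cH[p_k]$ for every $k$. By thinness, the probability that level $k$ is active and $g(b_k)\notin L_{b_k}$ is at most $2^{-k}$. Almost surely this happens only finitely often. In the second mode there is then an $m$ with $(g(X_1),\dots,g(X_n))\in\Lambda_{n,m}$ for all $n$. So the code is sublinear, and $\DataX^\theta$ is learnable by Lemma~\ref{lem:codes}(b).

\paragraph{Every rule fails for some $\theta$.} Choose $\theta$ at random, moving to each child with probability proportional to the size of its bundle. Consider the second mode. Condition on the seed of $A$ and on all choices made at levels below $k$. If level $k$ is active, then $b_k$ is uniform among all branches of the forest at $v_k$. Condition also on the tree of the forest that contains $b_k$. This determines $|b_k|$, whether the level is shown, and, if it is, the first $|b_k|$ examples. The sequence $b_k$ is now a uniform branch of that tree. So each of its labels is a fair bit, independent of the preceding examples and the current instance.

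The number of mistakes on a shown level is therefore binomial with parameters $|b_k|$ and $1/2$. By Hoeffding's inequality it is below $|b_k|/4$ with probability at most $e^{-|b_k|/8}\le e^{-k/8}$. By the Borel--Cantelli lemma, almost surely $M_A(2|b_k|;f_\theta)\ge|b_k|/4$ for all large shown $k$. By Fubini's theorem, there is a fixed $\theta$ for which this holds almost surely in the second mode. \qed

\subsection{Proof of Proposition~\ref{prop:monotone}}
\label{app:monotone}

Suppose that $\cH=\bigcup_iV_i$, with each $V_i$ flat and nonempty. Choose $h_i\in V_i$. Let expert $i$ repeat the known label on an old instance and follow $h_i$ on a new one. Consider a learnable process and a target. Since $\cH$ is compact, almost surely the entire label sequence agrees with a member of some $V_i$. Expert $i$ then errs only on first visits to $\DIS(V_i)$. This set is a finite union of antichains: classify its points by the length of the longest chain in $\DIS(V_i)$ ending there. For each antichain, apply Lemma~\ref{lem:codes}(c) to the indicator of the upward closure of a uniformly random subset. It shows that almost surely only $o(n)$ distinct points of the antichain are visited. There are countably many antichains in all, so \eqref{eq:wm} shows that weighted majority is optimistically universal.

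Conversely, suppose that $\cH$ is not a countable union of flat subclasses. Remove from $\cH$ every $\cH_s$ that is such a union. There are countably many samples, so the remainder $K$ is nonempty. Put $K_s=K\cap\cH_s$ and $\cS=\{s:K_s\ne\emptyset\}$. For $s\in\cS$, the set $K_s$ is not flat, since otherwise $\cH_s$ would have been removed. Call $x,x'\in\DIS(K_s)$ \emph{$s$-equivalent} if $h(x)=h(x')$ for all $h\in K_s$.

\emph{Case 1: for every $s\in\cS$, the set $\DIS(K_s)$ contains arbitrarily long chains of pairwise inequivalent points.} On such a chain $K_s$ realizes all thresholds, and $\cH$ has VC dimension $1$. Binary search verifies the hypothesis of Lemma~\ref{lem:simple}.

\emph{Case 2: for some $s\in\cS$, all such chains have at most $m$ points.} For $x\in\DIS(K_s)$, let $\rho(x)\le m$ be the greatest length of such a chain with top element $x$. If $x<x'$ are inequivalent, some $h\in K_s$ is $1$ at $x'$ and $0$ at all points up to $x$. Hence $\rho(x)<\rho(x')$.

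We choose finite chains $C_1,C_2,\dots$ in distinct $s$-equivalence classes, with $|C_i|=i$ and with $\rho$ constant on each $C_i$. Given the earlier chains, extend $s$ to a sample $s'$ by labeling them according to a member of $K_s$. Then $s'\in\cS$, and $\DIS(K_{s'})\subseteq\DIS(K_s)$ misses the earlier classes. It contains a chain of $m^2i$ points. This chain meets at most $m$ classes, so the pigeonhole principle gives $C_i$.

Infinitely many of the chains have the same value of $\rho$, and points in different ones among these are incomparable. On their union, $\cH$ is a product of threshold classes of unbounded size. Lemma~\ref{lem:simple} applies to the realizable samples on this union.

In both cases $\cH$ has an infinite thin tree, and Theorem~\ref{thm:main} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:uncountable}(b)}
\label{app:uncountable}

Let $\Sigma$ be the set of nonempty finite binary words. Let $\cX=\{0,1\}^\nats\times\{0,1\}^\Sigma$, which is a copy of the Cantor space. Write $u|i$ for the prefix of $u$ of length $i$. Call $(u,a)$ and $(u',a')$ \emph{compatible} if
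\[
a(u'|i)=a'(u|i)\qquad\text{for all }i\ge1.
\]
Let $\cH$ consist of the indicators of finite sets of pairwise compatible points. Every countable restriction of $\cH$ is downward closed, so it is optimistically universally online learnable by Example~\ref{ex:down}.

A \emph{key} $\theta$ assigns a bit to each unordered pair $\{w,w'\}$ of words of equal length, where $w=w'$ is allowed. Define $x_\theta(u)=(u,a)$, where $a(w)=\theta(\{u|i,w\})$ for words $w$ of length $i$. The points of the compact set $C_\theta=\{x_\theta(u):u\in\{0,1\}^\nats\}$ are pairwise compatible. Hence its indicator $f_\theta$ is realizable on every finite set, and is a target for every process.

Let $U_t$ be uniform in $\{0,1\}^\nats$, let $Y_t$ be fair bits, and let $\kappa_t$ be uniform keys, all independent. A pair of words is \emph{exposed} in round $t$ if it contains a prefix of some $U_j$ with $j<t$ and $Y_j=1$. Let $\theta_t$ agree with $\theta$ on the exposed pairs and with $\kappa_t$ on the others. Define $\DataX^\theta$ by
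\[
X_t=\begin{cases}x_\theta(U_t)&\text{if }Y_t=1,\\ x_{\theta_t}(U_t)&\text{if }Y_t=0.\end{cases}
\]
Call $X_t$ a \emph{decoy} if $Y_t=0$.

\paragraph{Each $\DataX^\theta$ is learnable.} Almost surely the $U_t$ are distinct. If $X_t$ is a decoy, the pair $\{U_t|i,U_t|i\}$ is unexposed for all large $i$, and its bit comes from $\kappa_t$. Thus $X_t\notin C_\theta$ almost surely, and $Y_t=f_\theta(X_t)$ for all $t$. If $X_j$ and $X_t$ are decoys with $j<t$, the pair $\{U_j|i,U_t|i\}$ is unexposed in both rounds for all large $i$. The two instances take its bit from the independent keys $\kappa_j$ and $\kappa_t$, so they are almost surely incompatible.

Consequently every target almost surely labels at most one decoy by $1$. The instances in $C_\theta$ form an i.i.d.\ sequence. On a separable metric space, there is a rule that almost surely makes $o(n)$ mistakes for every measurable target under every i.i.d.\ process \citep{H21,B22}. Run it on the instances in $C_\theta$, and predict $0$ elsewhere. This rule is universally consistent under $\DataX^\theta$.

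\paragraph{Every rule fails for some $\theta$.} Let $\theta$ be an independent uniform key. Condition on $(U_j,Y_j,\kappa_j)_{j<t}$, on $U_t$, and on the bits of $\theta$ at the pairs exposed in round $t$. This determines the first $t-1$ examples. Under this conditioning, $\theta$ and $\theta_t$ have the same law, and $Y_t$ is independent of both. So $X_t$ has the same conditional law given $Y_t=0$ as given $Y_t=1$. Therefore $Y_t$ is a fair bit independent of $(X_{\le t},Y_{<t})$, and every rule has $M_A(n;f_\theta)/n\to1/2$ almost surely. By Fubini's theorem, this holds for some fixed $\theta$. \qed

\subsection{Proof of Lemma~\ref{lem:rates}}
\label{app:rates}

Let $A$ be optimistically universal. For a nonempty finite sequence $\sigma$ of positive integers and $d\ge|\sigma|$, let $\sigma[d]$ be $\sigma$ padded to length $d$ by repeating its last entry. Define a phased expert $e_\sigma$ with $t_0=\max\sigma$ and $d_0=|\sigma|$. In a phase of length $d$, it predicts as $A$ would on the history that consists of the examples with indices $\sigma[d]$, followed by the current record. Let $A^*$ be the weighted majority rule over these countably many experts.

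Suppose that the conclusion fails for $\DataX$, $\ell$, $R$ and a target $f$. Write $M(n)=M_{A^*}(n;f)$. On an event $E$ of positive probability, we can choose measurable times $n_1<n_2<\cdots$ as follows. In the $O$ case, $M(n_j)\ge jR(n_j)$. In the $o$ case, $M(n_j)\ge\gamma R(n_j)$ for a fixed $\gamma>0$. In both cases, for every target $g$,
\begin{equation}
\label{eq:beaten}
M(n_j)\to\infty\quad\text{and}\quad\ell_{n_j}(g)/M(n_j)\to0\qquad\text{almost surely on }E.
\end{equation}

On $E$, set $\sigma^0=(1)$ and $m_0=0$. Given $\sigma^{i-1}$, put $e=e_{\sigma^{i-1}}$. Let $m_i$ be the first $n_j>m_{i-1}$ with $M(n_j)\ge c_e$. By Lemma~\ref{lem:phases}, the last phase completed by $e$ by round $m_i$ has length $d_i\ge M(m_i)/13$. Let $\sigma^i$ consist of $\sigma^{i-1}[d_i]$, then the $d_i$ rounds recorded in that phase, and then the index $i$. All its entries are at most $m_i$, and $d_{i+1}\ge|\sigma^i|>2d_i$. The sequences $\sigma^i$ extend one another, and we let $(\iota_1,\iota_2,\dots)$ be their limit. Off $E$, set $\iota_t=\lceil\sqrt t\,\rceil$.

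Define a process $\DataX'$ by $X'_t=X_{\iota_t}$. Every positive integer occurs among the $\iota_t$, so $\DataX'$ and $\DataX$ have the same targets. On $E$, for $d_i<n\le d_{i+1}$, the indices $\iota_1,\dots,\iota_n$ are at most $m_i$, and we put
\[
\ell'_n(y)=\min\{\ell_{m_i}(z):z_{\iota_t}=y_t\text{ for all }t\le n\}.
\]
Each $z$ corresponds to a single $y$, so $\sum_y2^{-\ell'_n(y)}\le1$. Moreover $\ell'_n(g)/n\le13\,\ell_{m_i}(g)/M(m_i)$, which tends to $0$ by \eqref{eq:beaten}. For $n\le d_1$, put $\ell'_n\equiv n$. Off $E$, assign length $\lceil\sqrt n\,\rceil$ to the words of the form $(z_{\iota_t})_{t\le n}$ and length $\infty$ to the others.

This is a sublinear code, so $\DataX'$ is learnable and $A$ is universally consistent under it. But on $E$, the rule $A$ errs on $(\DataX',f)$ in all rounds $d_i+1,\dots,2d_i$, for every $i$. This is a contradiction. \qed

\subsection{The Logarithmic Factor in Theorem~\ref{thm:rates}}
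\label{app:tight}

The example uses the addressing idea of \citet{MT92}. Let $d_k=\lceil\log(k+1)\rceil$. The set $\cX_k$ consists of an \emph{address} for each $y\in\{0,1\}^{d_k}$ and a copy of the nonempty binary words of length at most $d_k$. The class $\cH_k$ consists of
\begin{itemize}
\item the zero function;
\item for each $c\in\{0,1\}^{d_k}$, the \emph{path concept} that is $1$ exactly on the nonempty prefixes of $c$;
\item for each $y\in\{0,1\}^{d_k}$, the \emph{level concept} that is $1$ on the address of $y$, is $0$ on the other addresses, and gives each word $w$ the label $y_{|w|}$.
\end{itemize}
Let $\cH$ be the product.

The closure rule is optimistically universal. It errs at most once on the addresses of each $\cX_k$. It errs at most twice on the words of each length in $\cX_k$, since two positive words of equal length imply that all words of that length are positive. Its mistakes are thus at most $N_n+2N'_n$. Here $N_n$ counts the sets $\cX_k$ in which a positive instance has appeared, and $N'_n$ counts the pairs $(k,i)$ for which a word of length $i$ in $\cX_k$ has appeared. Under a learnable process, both are $o(n)$ by Lemma~\ref{lem:codes}(c). For $N_n$, multiply the target on each $\cX_k$ by an independent fair bit. For $N'_n$, take independent uniform level concepts.

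Given words $c_k\in\{0,1\}^{d_k}$, consider the following deterministic process. Its $k$th block lists the addresses of $\cX_k$ and then the words $(c_k|i)1$ for $i=0,\dots,d_k-1$. The block has $\Theta(k)$ rounds. A rule that knows the process makes at most one mistake per block. It predicts $0$ on addresses, and a positive address identifies the concept. If no address is positive, it follows the path concept of $c_k$ until the first mistake and predicts $0$ for the rest of the block. So it makes $O(\sqrt n)$ mistakes for every target.

Now draw the $c_k$ independently and uniformly, and take their path concepts as the target. The label of $(c_k|i)1$ is the next bit of $c_k$. By the strong law of large numbers, any fixed rule almost surely makes at least $\frac13\sum_{k\le K}d_k=\Omega(K\log K)$ mistakes in the first $K$ blocks, for all large $K$. Hence, for some fixed choice of the $c_k$, it makes $\Omega(\sqrt n\log n)$ mistakes. \qed

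\end{document}
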